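\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\m}{\mathfrak{m}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Quasi-Equivalence of\\ Width and Depth of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Lai, and Wang showed that a ReLU network on a cube can be reproduced, outside a set of arbitrarily small measure, by a wide network and by a deep network whose sizes are linear in the number of simplices on which it is affine. We give two short, self-contained proofs. First, we use a single two-layer module for both networks, and replace all geometric error estimates by the fact that at each fixed input the module becomes exact once its parameter is large. This proves the full theorem, for regression and classification, with smaller networks. Second, by telescoping along a line segment, we remove the exceptional set from the regression theorem. The wide and deep networks can thus be made equal to the given network everywhere on the cube, within the original size bounds.
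\end{abstract}

\section{Introduction}

A neural network can gain expressive power in two ways. It can grow wider at bounded depth \citep{hornik}, or deeper at bounded width \citep{lu,hanin}, and either way it becomes a universal approximator. The costs may differ greatly: removing a layer can require exponentially many neurons \citep{eldan}, whereas narrowing a network is comparatively cheap \citep{vardi}.

\citet{fan} found a scale on which the two directions look alike. Let $h$ be a ReLU network on $[-B,B]^D$, $D\ge2$, whose polytopes of linearity are filled by $M$ simplices. Their main theorem, the quasi-equivalence of multivariate regression networks, provides for each $\delta>0$ a wide and a deep network, of the sizes in the first two rows of Table~\ref{tab}, that differ from $h$ on sets of measure less than $\delta$.

Their proof is long for three reasons. 1) (Cancellation) An affine function is cancelled outside a simplex cone by cone, over $2^D-1$ cones, using perturbed fan-shaped functions whose coefficients solve linear systems. 2) (Two constructions) The deep network needs a different module and a residual recursion. 3) (Estimates) Each perturbation creates a thin region whose volume must be bounded. The shortest alternative we know in the literature is to take the two-layer representation of \citet{jin} and evaluate it sequentially. That route still needs a lemma on positive dependence of facet normals, a shrunken copy of each cell, a linear system per cell, and estimates on three regions.

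None of these steps is necessary. We show this from two perspectives, each resting on one formula. Write $\sigma(t)=\max\{0,t\}$, and let $h$ equal the affine function $a_m$ on the simplex $S_m=\{\lambda_{m,0}\ge0,\dots,\lambda_{m,D}\ge0\}$. The first formula is
\[
h(\x)=\sum_{m=1}^M\Big[\sigma\big(a_m(\x)-\mu v_m(\x)\big)-\sigma\big(-a_m(\x)-\mu v_m(\x)\big)\Big],
\qquad v_m=\sum_{i=0}^D\sigma(-\lambda_{m,i}).
\]
At almost every $\x$ it holds for all large $\mu$. The threshold depends on $\x$, but a statement about measure needs no uniformity. The second formula holds at every $\x$ in the cube:
\[
h(\x)=a_1(\x)+\sum_{m=2}^M\big(a_1(\p)-a_m(\p)\big)\,|I_m(\x)|.
\]
Here $\p$ is a generic point of $S_1$, and $|I_m(\x)|$ is the time that a suitably parametrized straight path from $\x$ to $\p$ spends in $S_m$.

\begin{table}[htb]
\centering
\caption{Sizes of the wide and deep networks, and the set on which they differ from $h$.}
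\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}
\hline
 & Network & Width & Depth & Error set\\ \hline
\citet{fan} & Wide & $\mathcal O[D(D+1)(2^D-1)M]$ & $D$ & measure $<\delta$\\
 & Deep & $(D+1)D^2$ & $\mathcal O[(D+1)M]$ & measure $<\delta$\\ \hline
Theorems \ref{thm:main} and \ref{thm:class} & Wide & $(D+1)M+D$ & $2$ & measure $<\delta$\\
 & Deep & $2D+2$ & $2M$ & measure $<\delta$\\ \hline
Theorem \ref{thm:exact} & Wide & $4M+D$ & $D$ & empty\\
 & Deep & $D+3$ & $2DM$ & empty\\ \hline
\end{tabular}
\end{table}

Our main contribution is the complete proof of the theorem in Section~\ref{sec:quasi}, which consists of Proposition~\ref{prop:assemble}, the two-line Lemma~\ref{lem:module}, and one use of bounded convergence. Section~\ref{sec:exact} is not needed for it. That section gives a second, somewhat longer proof with the stronger conclusion of zero error.

Several ingredients come from earlier studies. The decomposition into simplices and the use of a large parameter are from \citet{fan}. Our first module is closest to that of \citet{villani}, who subtract the same penalty from the same pair of neurons, with an infinite weight and three hidden layers. Finite penalties have been used for indicators of polytopes \citep{leeye,lee}, and the wide half of Theorem~\ref{thm:main} also follows from \citet{jin}. Storing the input and a running sum in spare neurons is standard \citep{lu,hanin,kidger}. What Section~\ref{sec:quasi} adds is the observation that a pointwise argument makes these devices suffice for the whole theorem.

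The closest work to Section~\ref{sec:exact} is \citet{calegari}, to whom the use of a generic apex and of chord lengths is due. He represents a compactly supported piecewise linear function exactly by coning its graph to a point of $\real^{D+1}$ and using a degree argument. We stay in the domain, use only a telescoping sum, and need no boundary condition. In the plane, exact two-layer networks of linear size are due to \citet{zanotti}. We have not found the second formula or the bounds of Theorem~\ref{thm:exact} in the literature.

\section{Quasi-Equivalence by a Penalty}
\label{sec:quasi}

\subsection{Preliminaries}

Throughout, $D\ge2$, $K=[-B,B]^D$, and $\m$ is Lebesgue measure.

\begin{definition}[Width and depth]
A feedforward ReLU network is a composition $T_{d+1}\circ\sigma\circ T_d\circ\cdots\circ\sigma\circ T_1$, where the $T_j$ are affine and $\sigma$ acts coordinatewise. Its depth is the number $d$ of ReLU layers, and its width is the largest number of neurons in one of them.
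\end{definition}

This is how depth is counted in the constructions of \citet{fan}; see Appendix~A. All sizes below are upper bounds, since idle neurons and identity layers can be added. The networks in our theorems have no shortcuts.

\begin{definition}[Simplex]
A $D$-simplex is the convex hull $S$ of $D+1$ affinely independent points of $\real^D$. Its barycentric coordinates $\lambda_0,\dots,\lambda_D$ are nonconstant affine functions with sum $1$, and $S=\{\x\mid\lambda_i(\x)\ge0\text{ for all }i\}$.
\end{definition}

A ReLU network, with or without shortcuts, is continuous. Fixing which neurons are active cuts out a convex polyhedron on which the network is affine. Triangulating these polyhedra within $K$ gives a decomposition of the following kind.

\begin{definition}[Complexity]
A network $h:K\to\real$ has complexity at most $M$ if $K$ is covered by $D$-simplices $S_1,\dots,S_M$ with disjoint interiors such that $h$ equals an affine function $a_m$ on $K\cap S_m$.
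\end{definition}

The simplices need not meet face to face. Our results hold for any such family, and so for a smallest one. Because their boundaries have measure zero,
\begin{equation}
h=\sum_{m=1}^M a_m\one_{S_m}\quad\text{almost everywhere on }K.
\label{eq:decomp}
\end{equation}

\begin{definition}[Module]
A module is a feedforward ReLU network in which every affine map $T_j$ may also take the input $\x$ as an argument.
\end{definition}

\begin{prop}
\label{prop:assemble}
Let $G_1,\dots,G_n$ be scalar modules of width $w$ and depth $d$. On $K$, their sum is computed by a feedforward ReLU network of width $nw+D$ and depth $d$, and also by one of width $w+D+1$ and depth $nd$.
\end{prop}

\begin{proof}
Give every layer $D$ extra neurons holding $x_1+B,\dots,x_D+B$. These values are nonnegative on $K$, so $\sigma$ passes them on unchanged, and $\x$ is an affine function of every layer.

\underline{Wide network}: Place the modules side by side and add their outputs.

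\underline{Deep network}: Place the modules one after another. By continuity, there is a constant $R$ such that $s_k=R+\sum_{j<k}G_j\ge0$ on $K$ for $k=1,\dots,n$. In each layer of the $k$-th module, let one more neuron hold $s_k$. It starts as the bias $R$ and is copied within a module. On entering the next module it is increased by $G_k$, which is an affine function of the preceding layer. The output is $s_n+G_n-R$.
\end{proof}

\subsection{Motivating Example}

Suppose that we want the function equal to $x+2$ on $[0,1]$ and to $0$ elsewhere. The penalty $v(x)=\sigma(-x)+\sigma(x-1)$ vanishes exactly on $[0,1]$, so $\sigma(x+2-\mu v(x))$ is correct there for every $\mu$. At $x=1.1$ it is correct once $\mu\ge31$, and at $x=1.01$ once $\mu\ge301$. No single $\mu$ serves all points, but each point is served by all large $\mu$. The same happens in any dimension, because a point lies outside a simplex exactly when it violates at least one defining inequality, and a sum of ReLUs detects this whichever inequalities are violated.

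\subsection{Quasi-Equivalence of Width and Depth}

\subsubsection{Regression Networks}

We attach one module to each simplex and aggregate the modules with Proposition~\ref{prop:assemble}.

\begin{theorem}[Quasi-Equivalence of Regression Networks]
\label{thm:main}
Let $h:K\to\real$ be a ReLU network of complexity at most $M$. For every $\delta>0$, there are a ReLU network $\HH_1$ of width $(D+1)M+D$ and depth $2$, and a ReLU network $\HH_2$ of width $2D+2$ and depth $2M$, such that $\HH_1=\HH_2$ on $K$ and
\[
\m\big(\{\x\in K\mid h(\x)\ne\HH_j(\x)\}\big)<\delta,\qquad j=1,2.
\]
\end{theorem}

\begin{lemma}
\label{lem:module}
Let $a$ be affine and let $S=\{\lambda_0\ge0,\dots,\lambda_D\ge0\}$ be a simplex. Define a module of width $D+1$ and depth $2$ by
\[
\NN^\mu=\sigma(a-\mu v)-\sigma(-a-\mu v),\qquad v=\sum_{i=0}^D\sigma(-\lambda_i).
\]
For each $\x\in\real^D$, we have $\NN^\mu(\x)=a(\x)\one_S(\x)$ for all sufficiently large $\mu$.
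\end{lemma}

\begin{proof}
If $\x\in S$, then $v(\x)=0$ and $\NN^\mu(\x)=\sigma(a(\x))-\sigma(-a(\x))=a(\x)$. If $\x\notin S$, then $v(\x)>0$, and both terms vanish once $\mu\ge|a(\x)|/v(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\NN_m^\mu$ be the module for $a_m$ and $S_m$. For $\mu=1,2,\dots$, let $E_\mu$ be the set of $\x\in K$ with $\sum_m\NN_m^\mu(\x)\ne h(\x)$. By Eq.~\eqref{eq:decomp} and Lemma~\ref{lem:module}, $\one_{E_\mu}\to0$ almost everywhere. Since $\m(K)<\infty$, bounded convergence gives $\m(E_\mu)\to0$. Fix $\mu$ with $\m(E_\mu)<\delta$, and apply Proposition~\ref{prop:assemble} with $n=M$, $w=D+1$, and $d=2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains the main theorem of \citet{fan}, since for $D\ge2$
\[
(D+1)M+D\le D(D+1)(2^D-1)M,\quad 2\le D,\quad 2D+2\le(D+1)D^2,\quad 2M\le(D+1)M.
\]
As in their theorem, only the weights depend on $\delta$.
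\end{remark}

\subsubsection{Classification Networks}

A classification network is obtained by thresholding the output of a ReLU network.

\begin{theorem}[Quasi-Equivalence of Classification Networks]
\label{thm:class}
Let $h:K\to\{0,1\}$ be a classification network, and let $K$ be covered by $M$ simplices with disjoint interiors such that $h$ is constant on each interior within $K$. Then the conclusion of Theorem~\ref{thm:main} holds for $h$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} used only Eq.~\eqref{eq:decomp}, which holds here with constant $a_m$.
\end{proof}

\section{Exact Equivalence by Telescoping}
\label{sec:exact}

The summands in Eq.~\eqref{eq:decomp} are in general discontinuous, so ReLU networks cannot compute them exactly. We now replace them by continuous summands. Of the results above, only Proposition~\ref{prop:assemble} is used.

\subsection{Preliminaries}

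\begin{definition}[Gap function]
A gap function is a function $\sigma\big(\min\{u_1,\dots,u_D\}-\max\{l_1,\dots,l_D\}\big)$, where the $u_j$ and $l_j$ are affine functions on $\real^D$, not necessarily distinct.
\end{definition}

\begin{prop}
\label{prop:gap}
Every gap function is computed by a module of width $2$ and depth $D$.
\end{prop}

\begin{proof}
Put $U_j=\min\{u_1,\dots,u_j\}$ and $L_j=\max\{l_1,\dots,l_j\}$. For $1\le j<D$,
\[
U_{j+1}=u_{j+1}-\sigma(u_{j+1}-U_j),\qquad L_{j+1}=l_{j+1}+\sigma(L_j-l_{j+1}).
\]
These two ReLUs form layer $j$, and $\sigma(U_D-L_D)$ forms layer $D$.
\end{proof}

\subsection{Motivating Example}

Let a continuous univariate function have slope $c_m$ on $[t_{m-1},t_m]$. Adding its increments from $t_0$ to $x$ gives $h(x)=h(t_0)+\sum_m c_m\,\sigma(\min\{x,t_m\}-t_{m-1})$. Each piece contributes a constant times the length traversed in it, and that length is continuous in $x$. To imitate this in $\real^D$, we travel from $\x$ toward a fixed point $\p$ along
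\[
\y_t=\frac{\x+t\p}{1+t},\qquad t\ge0.
\]
With this parametrization, every affine function $a$ satisfies
\begin{equation}
(1+t)\,a(\y_t)=a(\x)+t\,a(\p),
\label{eq:affine}
\end{equation}
and the slope in $t$ does not depend on $\x$.

\subsection{Width-Depth Equivalence}

\begin{lemma}
\label{lem:segment}
On $K$, a ReLU network $h$ of complexity at most $M$ equals an affine function plus a linear combination of at most $2(M-1)$ gap functions.
\end{lemma}

\begin{proof}
Choose $\p\in K$ at which no barycentric coordinate $\lambda_{m,i}$ of any $S_m$ vanishes. Then $\p$ is interior to one simplex, say $S_1$, and lies outside all the others. For $\x\in K$, the path $\y_t$ stays in $K$ by convexity. By Eq.~\eqref{eq:affine}, it lies in $S_m$ exactly when $t$ belongs to the closed, possibly empty, interval
\[
I_m(\x)=\{t\ge0\mid\lambda_{m,i}(\x)+t\lambda_{m,i}(\p)\ge0\text{ for }i=0,\dots,D\}.
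\]

\underline{Telescoping}: These intervals cover $[0,\infty)$. They overlap in only finitely many points, because $\lambda_{m,i}(\p)\ne0$ implies that $\y_t$ is on the boundary of a simplex for only finitely many $t$. Since $\y_t\to\p$, all large $t$ lie in $I_1(\x)$. The continuous function $\varphi(t)=(1+t)(h-a_1)(\y_t)$ starts at $h(\x)-a_1(\x)$, has slope $a_m(\p)-a_1(\p)$ on $I_m(\x)$ by Eq.~\eqref{eq:affine}, and vanishes on $I_1(\x)$. Adding its increments gives
\begin{equation}
h(\x)=a_1(\x)+\sum_{m=2}^M\big(a_1(\p)-a_m(\p)\big)\,|I_m(\x)|,
\label{eq:segment}
\end{equation}
where $|\cdot|$ denotes length.

\underline{Computing the lengths}: Fix $m\ge2$ and define the affine functions $r_i(\x)=-\lambda_{m,i}(\x)/\lambda_{m,i}(\p)$. Let
\[
L=\max\{r_i\mid\lambda_{m,i}(\p)>0\},\qquad U=\min\{r_i\mid\lambda_{m,i}(\p)<0\}.
\]
The first index set is nonempty because $\sum_i\lambda_{m,i}(\p)=1$, and the second because $\p\notin S_m$. Hence each has at most $D$ elements. We have $I_m=\{t\mid L\le t\le U,\ t\ge0\}$, so
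\[
|I_m|=\sigma\big(U-\max\{L,0\}\big)=\sigma(U-L)-\sigma\big(\min\{U,0\}-L\big),
\]
where the last expression is the length of $[L,U]$ minus that of its negative part. If $L$ has fewer than $D$ terms, the middle expression is a gap function. Otherwise $U$ has a single term, and the last expression is a difference of two gap functions, as $D\ge2$. Substituting into Eq.~\eqref{eq:segment} proves the lemma.
\end{proof}

\begin{theorem}[Exact Equivalence of Regression Networks]
\label{thm:exact}
Let $h:K\to\real$ be a ReLU network of complexity at most $M$. There are a ReLU network $\HH_1$ of width $4M+D$ and depth $D$, and a ReLU network $\HH_2$ of width $D+3$ and depth $2DM$, such that $h=\HH_1=\HH_2$ everywhere on $K$.
\end{theorem}

\begin{proof}
An affine function is a module, and so is a scalar multiple of a module. By Lemma~\ref{lem:segment} and Proposition~\ref{prop:gap}, $h$ is therefore a sum of at most $2M$ modules of width $2$ and depth $D$. Apply Proposition~\ref{prop:assemble}.
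\end{proof}

\section{Discussions}

\textbf{Source of the Simplification.} \citet{fan} track which side of each facet a point lies on, and \citet{jin} forces each module to vanish outside its own cell. Lemma~\ref{lem:module} does neither. It lets a module spill over the boundary of its simplex, and the shape of the spill never has to be described. Jin's argument also gives a uniform bound on the network and a prescribed neighborhood containing the errors, neither of which the quasi-equivalence theorem asks for.

\textbf{Shallower Exact Networks.} Evaluating the minima and maxima by binary trees turns Lemma~\ref{lem:segment} into an exact network of depth $\lceil\log_2D\rceil+1$ and width $\mathcal O(DM)$. Moreover, \citet[Theorem~1]{brunck} proved that every continuous piecewise linear function on $\real^n$ with finitely many pieces is computed with two ReLU layers. Applying this to the single function $\sigma(\min_j u_j-\max_j l_j)$ of $2D$ real variables gives an exact network for $h$ of depth $2$ and width $C_DM$, where $C_D$ depends only on $D$. None of our theorems relies on that result.

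\section{Conclusion}

We have derived the quasi-equivalence theorem of Fan, Lai, and Wang from one module, arranged in parallel for the wide network and in series for the deep one. The argument needs no geometric estimate and removes the exponential factor in $D$ from the width. For regression networks, a telescoping identity further turns the quasi-equivalence into an equality on the whole cube.

\appendix
\section*{Appendix A. Conventions}

This appendix is not used in the proofs. It checks that Theorem~\ref{thm:main} does not rest on a favorable reading of the original statement.

\textbf{Counting depth.} The constructions of \citet{fan} count ReLU layers; for example, $\sigma(h_1-\mu\sigma(h_2))$ is assigned depth $2$. Their formal definition also counts the output map, and gives it no bias. Under that definition, our depths become $3$ and $2M+1$, and one constant neuron supplies the bias. All the original bounds are still met, except the depth of the wide network when $D=2$. In that case the statement would ask for one ReLU layer of width independent of $\delta$, which is impossible.

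To see this, let $h=\max\{0,x_1,x_2\}$ on $[-1,1]^2$. Suppose that networks $\HH^{(n)}$ with one layer of $W$ neurons differ from $h$ on sets of measure $\epsilon_n\to0$. Choose a unit vector $\e_{n,k}$ orthogonal to the weight vector of the $k$-th neuron, and pass to a subsequence along which $\e_{n,k}\to\e_k$ for all $k$. Write $\Delta_{\e}f=f(\cdot+\e)-f$, and let $0<t\le1/(2W)$. The operator $\prod_k\Delta_{t\e_{n,k}}$ annihilates $\HH^{(n)}$. Hence on $Q=(-\frac12,\frac12)^2$, the function $\prod_k\Delta_{t\e_{n,k}}h$ vanishes outside a set of measure at most $2^W\epsilon_n$. Its uniform limit $\prod_k\Delta_{t\e_k}h$ is continuous, and so vanishes on $Q$. Dividing by $t^W$ and letting $t\to0$ gives $\partial_{\e_1}\cdots\partial_{\e_W}h=0$ on $Q$ as a distribution. But $-\partial_1\partial_2(\partial_1+\partial_2)h$ is the Dirac mass at the origin, which no nonzero differential operator with constant coefficients annihilates. This is a contradiction.

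\textbf{Counting simplices.} Theorem~\ref{thm:main} needs only Eq.~\eqref{eq:decomp}, so regions where $h=0$ may be left uncovered. The simplices in the proof of \citet{fan} do not overlap, but overlaps within a polytope would also be harmless. Suppose that each convex polytope $P$ of the network is a union of $n_P$ simplices, with $\sum_Pn_P=M$. Every facet of $P$ contains a facet of one of these simplices, so $P$ has at most $(D+1)n_P$ facets. Lemma~\ref{lem:module} holds with the same proof for $P$ and its facet inequalities. Side by side, these modules again give width $(D+1)M+D$ and depth $2$. In series, we add up each penalty $D+1$ terms at a time, keeping the partial sum in one more neuron. This gives width $2D+3\le(D+1)D^2$ and depth $\sum_P(n_P+1)\le2M$.

\end{document}
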